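\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ru}{\mathcal{R}_{\mathrm u}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Berger-Yeung Coding with Uniformly Distributed Correlated Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the graph-based framework for distributed source coding, correlated messages are defined to be uniform on the edges of a bipartite graph, but the source coding theorems ensure only that the encoder outputs form an edge. In this paper, the Berger-Yeung problem is solved with the uniformity requirement included. The sources are finite and memoryless, one of them is recovered with vanishing block error probability, and the encoders have unlimited private randomness. A single-letter rate-distortion region is obtained for uniformity in total variation. Its new feature is that the auxiliary random variable must be quasi-independent of the lossless source, given a time-sharing variable. The region is unchanged if the log-probabilities of typical edges may deviate by $n^{o(1)}$ at blocklength $n$, while any sublinear allowance of larger order than $\sqrt n$ removes the restriction. For strictly positive source distributions, the restriction persists under every allowance $O(\sqrt n)$. In particular, for a noisy doubly symmetric binary source, uniform messages of any rates estimate the lossy source no better than the lossless source alone does.
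\end{abstract}

\section{Introduction}

Suppose that two terminals observe correlated sources and report them to one receiver over a multiple-access channel. Compressing the sources into independent messages is convenient, but it can be suboptimal \cite{ces}. Pradhan, Choi and Ramchandran \cite{pcr} proposed to keep separate source and channel coding modules and to join them by \emph{correlated messages}. Such a pair of messages is a uniformly chosen edge of a nearly semi-regular bipartite graph. The same interface was developed for broadcast channels in \cite{cp}.

Choi \cite{choi} studied the source coding module for the Berger-Yeung problem \cite{by}, in which one source is reproduced losslessly and the other within a given distortion. That work determines the growth rates of the graphs into which the sources can be mapped. Its encoders produce an edge with high probability, but they are not required to produce a \emph{uniform} edge. The channel coding module, on the other hand, is evaluated under the uniform distribution. This raises the question of whether source encoders can produce correlated messages as they are defined, and at what rates.

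The uniformity of compressed data has been studied in three related settings:
\begin{itemize}
\item \emph{One lossless encoder.} An optimal output is uniform in normalized divergence \cite{han}. Hayashi \cite{hayashi} showed that, for a deterministic encoder and a non-uniform source, it is far from uniform in total variation.
\item \emph{One randomized encoder.} Uniformity is restored by private randomness, as in homophonic substitution \cite{jkm}, or by a short seed shared with the decoder \cite{cb}.
\item \emph{Lossy encoders.} Vellambi, Kliewer and Bloch \cite{vkb}, in the closest work that we know, obtain a near-uniform output at the Wyner-Ziv rate. They also report jointly near-uniform outputs in distributed lossy compression when the sources have a common part. These are achievability results under per-letter distortion criteria.
\end{itemize}
In each of these settings, uniformity costs nothing in rate once suitable randomness is available.

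In this paper, we show that the Berger-Yeung problem behaves differently, and we determine the cost exactly. We consider finite memoryless sources $X$ and $Y$, require vanishing block error probability for $X$, and allow private randomness. The region is given by the usual rate inequalities with one restriction on the auxiliary variable $V$: for each value of a time-sharing variable, $p(x,v)$ must factor as a function of $x$ times a function of $v$ \emph{on its support}. In the study of contingency tables this property is called quasi-independence \cite{goodman}. The reason for it is that each encoder can cancel the fluctuations of the edge probability that it sees, but neither can cancel an interaction between the two sides.

We also study how much non-uniformity is needed to escape the restriction. An allowance of $n^{o(1)}$ in the log-probability of an edge never helps, and a sublinear allowance of larger order than $\sqrt n$ always suffices. We show that order $\sqrt n$ is necessary for strictly positive sources and, for arbitrary sources, whenever the rates of the lossy encoder are minimal.

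The converse is the main part of the proof. It starts from the auxiliary variable of \cite{by} and reveals a few symbols of $Y^n$, in the manner of Montanari's pinning argument \cite{montanari}. It then obtains the factorization from a characteristic function. A separate perturbation argument for positive sources is similar in spirit to the anti-concentration result of Eldan and Lee \cite{el}.

Section~\ref{sec:prelim} gives definitions and standard facts. The results are stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}. Section~\ref{sec:cases} evaluates the region for several sources, Section~\ref{sec:dual} relates it to functional duality, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. For a discrete random variable $U$, we write $P(U)$ for its probability mass function evaluated at $U$, and similarly for conditional probabilities. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

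\begin{dfn}[\cite{pcr,choi}]
A bipartite graph $G$ with vertex sets $\mc W_1,\mc W_2$ and edge set $E(G)$ is \emph{nearly semi-regular} with parameters $(\Delta_1,\Delta_2,\Delta_1',\Delta_2',\mu)$ if
\begin{itemize}
\item $|\mc W_i|=\Delta_i$ for $i=1,2$,
\item all degrees in $\mc W_1$ lie in $[\Delta_2'/\mu,\Delta_2'\mu]$,
\item all degrees in $\mc W_2$ lie in $[\Delta_1'/\mu,\Delta_1'\mu]$.
\end{itemize}
It is \emph{semi-regular} if $\mu=1$.
\end{dfn}

\begin{dfn}
For each $n$, let $W=(W_1,W_2)$ take values in $\mc W_1\times\mc W_2$ for a graph $G=G_n$. The messages are \emph{uniform} if the total variation distance between the law of $W$ and the uniform law on $E(G)$ tends to zero. For a sequence $\lambda=(\lambda_n)$ with $\lambda_n\ge1$, they are \emph{$\lambda$-uniform} if
\begin{equation}\label{eq:lam}
\Pr\bigl\{W\in E(G),\ \bigl|\log\bigl(|E(G)|\,P(W)\bigr)\bigr|\le\lambda_n\bigr\}\to1 .
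\end{equation}
\end{dfn}

If two laws $P$ and $\bar P$ are at vanishing total variation distance, then $P(U)/\bar P(U)\to1$ in probability under either of them. Hence uniform messages are $\lambda$-uniform for every $\lambda$.

The allowance $\lambda_n$ measures how reliable the channel coding module has to be. Under (\ref{eq:lam}), a channel code with average error $\epsilon_n$ over the edges has error at most $e^{\lambda_n}\epsilon_n+o(1)$ on $W$. Conversely, let $\lambda_n\to\infty$, and suppose that $\Pr\{W\in B_n\}\to0$ whenever $B_n\subseteq\mc W_1\times\mc W_2$ contains at most a fraction $e^{-\lambda_n}$ of the edges. Taking for $B_n$ the non-edges and the edges that are too likely gives (\ref{eq:lam}), because the edges that are too unlikely have total probability at most $e^{-\lambda_n}$.

As an example, let $W_1$ be a uniform binary word, let $W_2$ be its output from a binary symmetric channel, and join the jointly typical pairs. The log-probability of an edge is affine in its Hamming distance. This distance fluctuates on the scale $\sqrt n$, and neither terminal knows it.

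We use four standard facts.
\begin{itemize}
\item[(F1)] \emph{Soft covering} \cite{cuff}. Let $Q$ be independent of $Y$. Draw $Q^n$ i.i.d., and then $M=\lceil e^{nR_0}\rceil$ words $V^n(l)$ independently from $\prod_jp(v_j|Q_j)$. If $R_0>I(V;Y|Q)$, the expected total variation distance between $M^{-1}\sum_lp(y^n|V^n(l),Q^n)$ and $p(y^n)$ tends to zero.
\item[(F2)] \emph{Hashing} \cite{hill}. Let $-\frac1n\log P(U)\to\rho$ in probability, and let $\frac1n\log\Delta\to R<\rho$. For a uniformly random map into $\Delta$ labels, the expected total variation distance between the law of the image of $U$ and the uniform law tends to zero.
\item[(F3)] \emph{Efron-Stein inequality} \cite{blm}. A function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_j\E|f-f^{(j)}|^2$, where $f^{(j)}$ is obtained by resampling variable $j$.
\item[(F4)] \emph{Pinsker's inequality for the log-ratio} \cite{barron}. If $D_{\rm KL}(P\|\bar P)=\gamma$, then $\E_P|\log(P/\bar P)|\le\gamma+\sqrt{2\gamma}$.
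\end{itemize}

\section{Problem Formulation and Summary of Results}\label{sec:result}

Let $(X_j,Y_j)$, $j\ge1$, be i.i.d.\ with law $p(x,y)$ on finite alphabets $\mc X$ and $\mc Y$, with positive marginals. A common part is permitted. Let $d:\mc Y\times\hat{\mc Y}\to[0,\infty)$ be a distortion measure, with $\hat{\mc Y}$ finite.

\begin{dfn}
A \emph{code} of length $n$ consists of a graph $G(\Delta_1,\Delta_2,\Delta_1',\Delta_2',\mu)$, two encoders and a decoder. The encoders map $X^n$ to $W_1\in\mc W_1$ and $Y^n$ to $W_2\in\mc W_2$, using independent private randomness. The decoder maps $(W_1,W_2)$ to $(\hat X^n,\hat Y^n)$.
\end{dfn}

\begin{dfn}
A sequence of codes \emph{achieves} $(R_1,R_2,R_1',R_2',D)$ if $\frac1n\log\Delta_i\to R_i$ and $\frac1n\log\Delta_i'\to R_i'$ for $i=1,2$, $\frac1n\log\mu\to0$, and
\[
\Pr\{\hat X^n\ne X^n\}\to0,\qquad \limsup_n\frac1n\sum_{j=1}^n\E\, d(Y_j,\hat Y_j)\le D .
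\]
The sets of tuples achieved with uniform and with $\lambda$-uniform messages are denoted by $\Ru$ and $\mc R_\lambda$.
\end{dfn}

\begin{dfn}
An \emph{auxiliary pair} is a pair $(Q,V)$ of finite random variables with joint law $p(q)p(x,y)p(v|y,q)$. Let $d^*(Q,V)$ be the minimum of $\E\,d(Y,\hat y(X,V,Q))$ over functions $\hat y$. The pair is \emph{admissible} if there are positive functions $a$ and $b$ such that
\begin{equation}\label{eq:adm}
p(x|v,q)=a(x,q)\,b(v,q)\qquad\text{whenever }p(x,v,q)>0 .
\end{equation}
\end{dfn}

Let $\mc R^*$ be the set of tuples for which some auxiliary pair satisfies $d^*(Q,V)\le D$ and
\begin{align}
0\le R_1-R_1'=R_2-R_2'&\le I(X;V|Q),\label{eq:r1}\\
R_1'&\ge H(X|V,Q),\label{eq:r2}\\
R_2'&\ge I(V;Y|X,Q),\label{eq:r3}\\
R_1+R_2'&\ge H(X)+I(V;Y|X,Q).\label{eq:r4}
\end{align}
Let $\Ru^*$ be defined in the same way with admissible pairs only. The main result is the following.

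\begin{thm}\label{thm:main}
$\Ru=\Ru^*$. Moreover, $\mc R_\lambda=\Ru^*$ whenever $\lambda_n=n^{o(1)}$. Every tuple in $\Ru^*$ is achieved with uniform messages on semi-regular graphs, and it suffices to take $|\mc Q|\le3$ and $|\mc V|\le|\mc Y|+2$.
\end{thm}

Call a tuple in $\mc R^*$ \emph{tight} if $(R_1,R_2-\epsilon,R_1',R_2'-\epsilon,D)\notin\mc R^*$ for every $\epsilon>0$. Every tuple that minimizes the sum-rate $R_1+R_2'$ for its value of $D$ is tight.

\begin{thm}\label{thm:sqrt}
\begin{itemize}
\item[(a)] If $\lambda_n/\sqrt n\to\infty$ and $\lambda_n=o(n)$, then $\mc R_\lambda=\mc R^*$.
\item[(b)] If $\lambda_n=o(\sqrt n)$, then a tight tuple lies in $\mc R_\lambda$ if and only if it lies in $\Ru^*$.
\item[(c)] If $p(x,y)>0$ for all $(x,y)$ and $\lambda_n=O(\sqrt n)$, then $\mc R_\lambda=\Ru^*$.
\end{itemize}
\end{thm}

\begin{rem}
In $\mc R^*$ the variable $Q$ can be absorbed into $V$, and (\ref{eq:r2})--(\ref{eq:r4}) are then the inequalities of \cite{choi}. The upper bound in (\ref{eq:r1}) appears because a graph cannot be padded with unused vertices and edges under (\ref{eq:lam}). It holds throughout the triangle of equally efficient graphs described in \cite[Section~V]{choi}.
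\end{rem}

\begin{rem}
Losslessness is defined in \cite{choi} by the per-letter error probability, although the code constructed there has vanishing block error probability. Our converse uses the block criterion and does not cover the per-letter one.
\end{rem}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:sqrt}}\label{sec:proof}

Throughout, put $R=R_1+R_2'$ and $\alpha=R_1-R_1'$. We first give the code, then the converse for general sources, and finally the converse for positive sources.

\subsection{Achievability of $\Ru^*$ and $\mc R^*$}

We treat two cases together. In the \emph{admissible case} we show $\Ru^*\subseteq\Ru$. In the \emph{general case} we show $\mc R^*\subseteq\mc R_\lambda$ for $\lambda$ as in Theorem~\ref{thm:sqrt}(a).

Fix a tuple and a pair $(Q,V)$ for it. With $I_0=I(X;V|Q)$, we have $H(X|V,Q)=H(X)-I_0$ and $I(V;Y|X,Q)=I(V;Y|Q)-I_0$. Assume for now that $I_0>0$. Raising $R_1'$ and $R_2'$ by $2\epsilon$ and moving $\alpha$ by at most $\epsilon$ into $(0,I_0)$ makes all inequalities in (\ref{eq:r1})--(\ref{eq:r4}) strict. By a diagonal argument, it is enough to treat such tuples. The strict inequalities give
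\[
\max\{H(X),R_1\}+\max\{I(V;Y|Q),R_2\}<R+I_0 .
\]
Choose $\rho_1$ and $\rho_2$ larger than the respective maxima, with $\rho_1+\rho_2=R+I_0$. Put $\kappa=\rho_1-H(X)>0$, and choose $R_0$ with $I(V;Y|Q)<R_0<\rho_2$. Let $\Delta_1,\Delta_2,N$ be powers of two with exponential growth rates $R_1,R_2,R$.

In the admissible case, scale $a$ and $b$ so that $\E\log a(X,Q)=0$. In the general case, put $a=1$ and $b=e^{-H(X|V,Q)}$. In both cases $\E\log b(V,Q)=-H(X|V,Q)$.

\noindent\textbf{Codebook Generation:}
Draw $Q^n$ and $V^n(1),\ldots,V^n(M)$ as in (F1), and define
\[
k_1(x^n)=\Bigl\lceil e^{n\kappa}\prod_ja(x_j,Q_j)\Bigr\rceil,\qquad
k_2(l)=\Bigl\lceil \frac{N}{Me^{n\kappa}}\prod_jb(V_j(l),Q_j)\Bigr\rceil .
\]

\noindent\textbf{Randomization:}
Encoder 2 uses the likelihood encoder \cite{scp}. It chooses $L=l$ with probability proportional to $p(Y^n|V^n(l),Q^n)$, and arbitrarily if all these numbers vanish. The encoders then draw $K_1$ and $K_2$ uniformly from sets of sizes $k_1(X^n)$ and $k_2(L)$. Put $U_1=(X^n,K_1)$ and $U_2=(L,K_2)$.

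Let $\bar P$ be the law under which $L$ is uniform and $(X^n,Y^n)$ is drawn from $\prod_jp(x_j,y_j|V_j(L),Q_j)$, with $K_1,K_2$ as before. The true law $P$ and $\bar P$ have the same conditional law given $Y^n$. By (F1), their expected total variation distance tends to zero.

Under $\bar P$, averaged over the codebook, $(Q_j,V_j(L),X_j,Y_j)$ is an i.i.d.\ sequence. Hence $\frac1n\log k_1\to\kappa>0$ and $\frac1n\log k_2\to\rho_2-R_0>0$ in probability. The rounding is therefore negligible, and
\[
N\bar P(U_1,U_2)=(1+o_P(1))\prod_j\frac{p(X_j|V_j(L),Q_j)}{a(X_j,Q_j)\,b(V_j(L),Q_j)} .
\]
In the admissible case the product equals one. In the general case its logarithm is a sum of bounded, centered i.i.d.\ terms, so it is $O_P(\sqrt n)$. Also, $P(U_1)=p(X^n)/k_1$ and $\bar P(U_2)=1/(Mk_2)$.

We can thus fix codebooks and a sequence $\delta_n\to0$ such that, with probability tending to one under $P$,
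\begin{equation}\label{eq:typ}
\Bigl|\frac1n\log P(U_i)+\rho_i\Bigr|\le\delta_n\quad(i=1,2),\qquad
\bigl|\log\bigl(NP(U_1,U_2)\bigr)\bigr|\le\omega_n ,
\end{equation}
and the estimates $\hat y(X_j,V_j(L),Q_j)$ have average distortion at most $D+\delta_n$. Here $\omega_n\to0$ in the admissible case, and $\omega_n=\lambda_n/4$ in the general case. Let $\mc T$ be the set of pairs $(u_1,u_2)$ that satisfy (\ref{eq:typ}).

\noindent\textbf{Encoding and Decoding:}
Encoder $i$ sends $W_i=\beta_i(U_i)$, where $\beta_1,\beta_2$ are independent, uniformly random maps into $\Delta_1$ and $\Delta_2$ labels. If exactly one pair in $\mc T$ has the received labels, the decoder computes $\hat X^n$ and $\hat Y^n$ from that pair. Otherwise it outputs fixed words.

\noindent\textbf{Probability of Error Analysis:}
By (\ref{eq:typ}), $|\mc T|\le e^{nR+o(n)}$, and a given $u_i$ belongs to at most $e^{n(R-\rho_i)+o(n)}$ pairs of $\mc T$. Since $\rho_i>R_i$, the probability that a given pair of $\mc T$ shares its labels with another is at most
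\[
e^{o(n)}\bigl(e^{n(R-R_1-R_2)}+e^{n(R-\rho_1-R_2)}+e^{n(R-\rho_2-R_1)}\bigr)\le e^{-n\alpha+o(n)} .
\]
Using also (F2), fix $\beta_1,\beta_2$ such that $(U_1,U_2)$ is recovered with probability $1-o(1)$ and each $W_i$ is within $o(1)$ of uniform on its $\Delta_i$ labels. As $d$ is bounded, both reproduction criteria are met.

\noindent\textbf{Graph Generation:}
Let $E_0$ be the set of label pairs $w$ with exactly one preimage in $\mc T$, and let $\nu(w)$ be the probability of that preimage. Then $\nu(w)\le P(w)$, $\nu(E_0)\to1$, and $e^{-\omega_n}\le N\nu(w)\le e^{\omega_n}$. Put $s_1=N/\Delta_1$ and $s_2=N/\Delta_2$. These are integers for large $n$.

In the admissible case, $|E_0|=(1+o(1))N$, and the law of $W$ is within $o(1)$ of uniform on $E_0$. Since the marginals are nearly uniform,
\[
\sum_{w_i\in\mc W_i}|\deg(w_i)-s_i|=o(N),\qquad i=1,2 .
\]
Delete $o(N)$ edges so that no degree in $\mc W_i$ exceeds $s_i$. While there are fewer than $N$ edges, pick vertices $u\in\mc W_1$ and $v\in\mc W_2$ whose degrees are below $s_1$ and $s_2$. At most $2s_1s_2=o(N)$ edges meet a neighbor of $u$ or of $v$. Take any other edge $u'v'$ and replace it by $uv'$ and $u'v$. This raises the degrees of $u$ and $v$ by one and changes no other degree. After $o(N)$ steps the graph is semi-regular and differs from $E_0$ in $o(N)$ edges. The messages are uniform on it.

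In the general case, remove from $E_0$ the pairs with $P(w)>2\nu(w)$, and those with $P(w_i)>2/\Delta_i$ for some $i$. This removes probability $o(1)$. The remaining pairs satisfy $e^{-\omega_n}\le NP(w)\le2e^{\omega_n}$, so the degrees in $\mc W_i$ are at most $2e^{\omega_n}s_i$. Let $c$ be the power of two in $[2e^{\omega_n},4e^{\omega_n})$. Add the edges of a spanning disjoint union of $\Delta_1\Delta_2/(cN)$ complete bipartite graphs with degrees $cs_1$ and $cs_2$. The resulting graph has the required rates, with $\mu=2$ and $cN\le|E(G)|\le2cN$. On the remaining pairs, $2\le|E(G)|P(w)\le16e^{\lambda_n/2}$, which gives (\ref{eq:lam}).

\noindent\textbf{The Case $I_0=0$:}
Here $\alpha=0$, and we may assume that $R_1>H(X)$ and $R_2>I(V;Y|Q)$. Take $R_0=R_2$ and $W_2=L$. Under $\bar P$, the index $L$ is uniform and independent of $X^n$. Assign disjoint sets of $\lfloor\Delta_1p(x^n)\rfloor$ labels to the words $x^n$. Encoder 1 sends a uniform label from the set of $X^n$, or any label if the set is empty. Since $\Delta_1p(X^n)\to\infty$ in probability, $W_1$ is nearly uniform and determines $X^n$ with probability $1-o(1)$. The distortion is as before, and the messages are uniform on the complete graph. \hfill$\blacksquare$

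\subsection{The Converse}\label{sec:conv}

Consider codes that achieve a tuple with $\lambda$-uniform messages, where $\lambda_n=o(n)$. Counting edges gives $\frac1n\log|E(G)|\to R=R_1'+R_2$ and $\alpha\ge0$. By (\ref{eq:lam}) and the degree bounds,
\[
H(W)=nR+o(n),\quad H(W_1|W_2)\le nR_1'+o(n),\quad H(W_2|W_1)\le nR_2'+o(n).
\]
Hence $I(W_1;W_2)\ge n\alpha-o(n)$. Define
\[
h_n=\tfrac1nH(X^n|W_2),\qquad r_n=\tfrac1nI(Y^n;W_2|X^n)\le\tfrac1nH(W_2|X^n).
\]
Fano's inequality gives $H(X^n|W)=o(n)$, and $W_1\to X^n\to W_2$ is a Markov chain. Therefore, up to terms $o(1)$,
\begin{equation}\label{eq:multi}
\alpha\le H(X)-h_n,\quad R_1'\ge h_n,\quad R_2'\ge r_n,\quad R\ge H(X)+r_n .
\end{equation}

We say that a sequence of auxiliary pairs \emph{matches} the codes if
\[
H(X|V,Q)\le h_n,\qquad I(V;Y|X,Q)\le r_n+o(1),\qquad d^*(Q,V)\le D+o(1).
\]
The three quantities on the left form the \emph{profile} of $(Q,V)$. Let $X'$ be drawn from $p(x|Y)$, independently of everything else given $Y$. A sequence of pairs is \emph{nearly admissible} if there are real functions $\phi=\phi_n$ such that
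\begin{equation}\label{eq:near}
\log\frac{p(X|V,Q)}{p(X'|V,Q)}-\phi(X,Q)+\phi(X',Q)\to0\quad\text{in probability.}
\end{equation}

\begin{lem}\label{lem:compact}
Suppose that the profiles of a sequence of auxiliary pairs converge. Then some auxiliary pair with $|\mc Q|\le3$ and $|\mc V|\le|\mc Y|+2$ has a profile that is componentwise at most the limit. If the sequence is nearly admissible, this pair can be chosen admissible.
\end{lem}

The proof is in the Appendix. Applied to a constant sequence, the lemma gives the cardinality bounds in Theorem~\ref{thm:main}. Now recall that $I(X;V|Q)=H(X)-H(X|V,Q)$. By (\ref{eq:multi}) and Lemma~\ref{lem:compact}, applied along a subsequence, a matching sequence places the tuple in $\mc R^*$. A matching, nearly admissible sequence places it in $\Ru^*$.

The next lemma eliminates the first encoder.

\begin{lem}\label{lem:A}
There are functions $A=A_n$ on $\mc X^n$ such that
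\begin{equation}\label{eq:A}
\Pr\bigl\{|\log P(X^n,W_2)-A(X^n)|>\lambda_n+\log2\bigr\}\to0 .
\end{equation}
\end{lem}

\emph{Proof:} The block error probability vanishes, so $P(X^n|W)\ge1/2$ with probability tending to one. Also, $P(W_1|X^n)P(X^n,W_2)=P(W)P(X^n|W)$. By (\ref{eq:lam}), the event
\[
\bigl|\log P(X^n,W_2)+\log|E(G)|+\log P(W_1|X^n)\bigr|\le\lambda_n+\log2
\]
has probability tending to one. Given $X^n=x^n$, the two messages are independent. Choose a possible value $w_1(x^n)$ of $W_1$ that maximizes the conditional probability of this event, and put $A(x^n)=-\log|E(G)|-\log P(w_1(x^n)|x^n)$. \hfill$\blacksquare$

\noindent\textbf{Choice of Auxiliary Variables:}
Let $\sigma$ be an independent, uniformly random permutation of $\{1,\ldots,n\}$. For the rest of this subsection, $(X_j,Y_j)$ denotes the source pair at position $\sigma(j)$, and $A$ is a function of $(\sigma,X^n)$. The relabeled pairs are i.i.d.\ and independent of $\sigma$, and all indices now play symmetric roles. Write $X_j^k=(X_j,\ldots,X_k)$. For $0\le k<n$, put
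\[
V=W_2,\qquad Q^{(k)}=(\sigma,X_2^n,Y_2^{k+1}),\qquad g(k)=H(Y_1|X_1,V,Q^{(k)}).
\]
Then $(Q^{(k)},V)$ is an auxiliary pair for $(X_1,Y_1)$. The function $g$ is nonincreasing, with values in $[0,\log|\mc Y|]$. By symmetry and the chain rule,
\begin{equation}\label{eq:g}
\frac1n\sum_{k=0}^{n-1}g(k)=H(Y|X)-r_n,\qquad I(V;Y_1|X_1,Q^{(k)})=H(Y|X)-g(k).
\end{equation}
Further, $H(X_1|V,Q^{(k)})\le H(X_1|W_2,\sigma,X_2^n)\le h_n$. Given $(X_1,V,Q^{(k)})$, one can run encoder 1 and the decoder, so $d^*(Q^{(k)},V)\le D+o(1)$. Finally, the average in (\ref{eq:g}) is at most $g(m)+\frac mn\log|\mc Y|$ for every $m$. Thus
\begin{equation}\label{eq:match}
(Q^{(k)},V)\text{ matches the codes if }g(m)-g(k)\to0\text{ for some }m=o(n).
\end{equation}
Taking $k=m=0$ proves the converse of Theorem~\ref{thm:sqrt}(a). The key step for the other statements is the following.

\begin{lem}\label{lem:key}
Let $m=m_n\ge0$ and $t=t_n$ be integers with $m+t\le n$,
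\[
\lambda_n+m=o(\sqrt t),\qquad\text{and}\qquad g(m)-g(m+t-1)\to0 .
\]
Then $(Q^{(m+t-1)},V)$ is nearly admissible.
\end{lem}

\emph{Proof:} We compare the responses of a log-probability $F$ and of $A$ to a change in one source symbol. Nothing is known about the size or regularity of $A$, so we compare the bounded functions $e^{\ii\theta F}$ and $e^{\ii\theta A}$.

Write $Q=Q^{(m+t-1)}$ and $T=\{t+1,\ldots,t+m\}$. Let $X'$ be the resampled copy of $X_1$ given $Y_1$. Put
\[
F=\log P(X^n,Y_T,W_2|\sigma),\qquad \Lambda=\log\frac{p(X_1|V,Q)}{p(X'|V,Q)},
\]
and let $F'$ be $F$ evaluated with $X'$ in place of $X_1$.

\emph{Step 1: The increment of $F$.} Let $U=(\sigma,W_2,X_2^n,Y_T)$. Then $F-F'=\log p(X_1|U)-\log p(X'|U)$. The two terms have the same law, and $\Pr\{p(X_1|U)<e^{-u}\}\le|\mc X|e^{-u}$. Hence
\begin{equation}\label{eq:second}
\E(F-F')^2=O(1).
\end{equation}
Given $Y_1$, the symbol $X_1$ is independent of $(V,Q)$, and so of $U$. Bayes' rule gives $p(x|U)=p(Y_1|U)p(x|Y_1)/p(Y_1|x,U)$ whenever $p(x|Y_1)>0$. The same identity holds with $(V,Q)$ in place of $U$. Consequently,
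\[
F-F'-\Lambda=\log\frac{p(Y_1|X_1,V,Q)}{p(Y_1|X_1,U)}-\log\frac{p(Y_1|X',V,Q)}{p(Y_1|X',U)} .
\]
Each term on the right is a log-likelihood ratio with mean $g(m)-g(m+t-1)$. By (F4),
\begin{equation}\label{eq:incr}
\E|F-F'-\Lambda|\to0 .
\end{equation}
In particular, $\Lambda=O_P(1)$.

\emph{Step 2: Comparison with $A$.} We have $\E|\log P(Y_T|X^n,W_2,\sigma)|\le m\log|\mc Y|$. By Lemma~\ref{lem:A}, $\xi=|F-A|/\sqrt t$ tends to zero in probability. Define $\eta>0$ by $\eta^4=\E\min\{1,\xi^2\}+1/n$, so that $\eta\to0$. Put $\theta=\eta/\sqrt t$ and $\Xi=e^{\ii\theta F}-e^{\ii\theta A}$. Then
\begin{equation}\label{eq:Xi}
\E|\Xi|^2\le\E\min\{4,\eta^2\xi^2\}\le4\eta^4 .
\end{equation}

Let $\mc F=(\sigma,Y^n,W_2,X_{t+1}^n)$. Given $\mc F$, the symbols $X_1,\ldots,X_t$ are independent, with laws $p(\cdot|Y_j)$. Define
\[
\Psi(x)=\E[e^{\ii\theta F}\mid\mc F,X_1=x],\qquad
\Phi(x)=\sum_{x_2^t}\ \prod_{j=2}^tp(x_j|Y_j)\,e^{\ii\theta A(\sigma,x,x_2^t,X_{t+1}^n)} .
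\]
Here $\Psi(x)$ is needed only when $p(x|Y_1)>0$. The function $\Phi$ is defined on all of $\mc X$ and \emph{depends only on $Q$}.

The variables $\E[\Xi|\mc F,X_j]-\E[\Xi|\mc F]$, $1\le j\le t$, are orthogonal projections of $\Xi$ onto mutually orthogonal subspaces. They have equal norms by symmetry. Thus (\ref{eq:Xi}) gives
\[
\E\bigl|\Psi(X_1)-\Phi(X_1)-\E[\Xi|\mc F]\bigr|^2\le4\eta^4/t=o(\theta^2).
\]
The same bound holds for $X'$. It follows that
\begin{equation}\label{eq:PhiPsi}
\Phi(X_1)-\Phi(X')=\Psi(X_1)-\Psi(X')+o_P(\theta),\qquad \Phi(X')=\Psi(X')+o_P(1).
\end{equation}

\emph{Step 3: Linearization.} By (\ref{eq:second}) and (\ref{eq:incr}),
\[
\E\bigl|e^{\ii\theta F}-e^{\ii\theta F'}-\ii\theta\Lambda e^{\ii\theta F'}\bigr|
\le\theta\,\E|F-F'-\Lambda|+\frac{\theta^2}2\E(F-F')^2=o(\theta).
\]
Since $Q$ contains $Y_2^t$, the ratio $\Lambda$ does not depend on $X_2^t$. Averaging over $X_2^t$ given $(\mc F,X_1,X')$ therefore yields
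\[
\Psi(X_1)-\Psi(X')=\ii\theta\Lambda\,\Psi(X')+o_P(\theta).
\]
By (F3) and (\ref{eq:second}),
\[
\E\bigl(1-|\Psi(X')|^2\bigr)\le\E\operatorname{Var}(e^{\ii\theta F}|\mc F)\le\frac{t\theta^2}2\E(F-F')^2=O(\eta^2).
\]
So $|\Psi(X')|\to1$ in probability. Together with (\ref{eq:PhiPsi}), this gives
\begin{equation}\label{eq:ratio}
\Phi(X_1)/\Phi(X')=1+\ii\theta\Lambda+o_P(\theta).
\end{equation}

\emph{Step 4: Choice of $\phi$.} For each value of $Q$, the nonzero points $\Phi(x)$, $x\in\mc X$, leave empty an open sector of angle $2\pi/|\mc X|$. Take a branch of the argument whose cut lies in this sector. Put $\phi(x,Q)=\theta^{-1}\arg\Phi(x)$, with $\phi(x,Q)=0$ if $\Phi(x)=0$. Any two of these arguments differ by at most $2\pi-2\pi/|\mc X|$. Hence, if the principal argument of $\Phi(x)/\Phi(x')$ is smaller than $2\pi/|\mc X|$ in absolute value, it equals $\arg\Phi(x)-\arg\Phi(x')$. By (\ref{eq:ratio}), $\phi(X_1,Q)-\phi(X',Q)=\Lambda+o_P(1)$, which is (\ref{eq:near}). \hfill$\blacksquare$

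\noindent\textbf{Converse of Theorem \ref{thm:main}:}
Let $\lambda_n=n^{o(1)}$. Put $\ell_0=\lceil\lambda_n+\log n\rceil$ and $\ell_{i+1}=\ell_i^3$. The number $K$ of indices $i$ with $\ell_{i+1}\le\sqrt n$ tends to infinity. For one of them, $g(\ell_i)-g(\ell_{i+1})\le K^{-1}\log|\mc Y|$. Take $m=\ell_i$ and $t=m^3-m+1$. Then $m=o(n)$ and $\lambda_n+m\le2m=o(\sqrt t)$. By (\ref{eq:match}) and Lemma~\ref{lem:key}, the sequence $(Q^{(m+t-1)},V)$ is matching and nearly admissible. Hence $\Ru\subseteq\mc R_\lambda\subseteq\Ru^*$. \hfill$\blacksquare$

\noindent\textbf{Converse of Theorem \ref{thm:sqrt}(b):}
Let $\epsilon_n=g(0)-\frac1n\sum_kg(k)\ge0$. By (\ref{eq:g}), $I(V;Y_1|X_1,Q^{(0)})=r_n-\epsilon_n$. Suppose that $\epsilon_n\to\epsilon>0$ along a subsequence. Then (\ref{eq:multi}) and Lemma~\ref{lem:compact} give $(R_1,R_2-\epsilon,R_1',R_2'-\epsilon,D)\in\mc R^*$, so the tuple is not tight. For a tight tuple, therefore, $\epsilon_n\to0$. Take $m=0$ and $t=\lceil n/2\rceil$. By monotonicity, $g(0)-g(t-1)\le2\epsilon_n\to0$. Since $\lambda_n=o(\sqrt t)$, both (\ref{eq:match}) and Lemma~\ref{lem:key} apply, and the tuple lies in $\Ru^*$. \hfill$\blacksquare$

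\subsection{The Converse for Strictly Positive Sources}

We prove Theorem~\ref{thm:sqrt}(c), with the coordinates in their original order. The idea is to regard $X^n$ as a slightly noisy version of a word $Z^n$ for which (\ref{eq:A}) still holds. Constants $C$ depend only on $p(x,y)$.

Let $\epsilon_n\to0$ now denote the probability in (\ref{eq:A}). Choose $\tau=\tau_n\to0$ with $n\tau^2\to\infty$ so slowly that $\epsilon_ne^{Cn\tau^2}\to0$ for every $C$. Then $\lambda_n=O(\sqrt n)=o(n\tau)$. For large $n$,
\[
p_\tau(z,y)=\frac{p(z,y)-\tau p(z)p(y)}{1-\tau}
\]
is a law on $\mc X\times\mc Y$ with the same marginals as $p$, and $\chi^2(p_\tau\|p)\le C\tau^2$.

Draw $(Z_j,Y_j)$ i.i.d.\ from $p_\tau$. Let $S$ contain each index independently with probability $\tau$. Put $X_j=Z_j$ for $j\notin S$, and draw $X_j$ afresh from $p(x)$ for $j\in S$. Then $(X^n,Y^n)$ has the source law, and $(Z^n,X^n)$ has the same law as $(X^n,Z^n)$. Generate $W_2$ from $Y^n$ by encoder 2, and put
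\[
\pi(w|x^n)=\Pr\{W_2=w|X^n=x^n\},\qquad\Gamma=\log\frac{\pi(W_2|Z^n)}{\pi(W_2|X^n)} .
\]

By the Cauchy-Schwarz inequality, $(Z^n,W_2)$ falls in the exceptional set of (\ref{eq:A}) with probability at most $(\epsilon_ne^{Cn\tau^2})^{1/2}\to0$. With $B(x^n)=A(x^n)-\log p(x^n)$, this gives
\[
\Gamma=B(Z^n)-B(X^n)+o_P(n\tau).
\]
The difference $B(Z^n)-B(X^n)$ has a symmetric law. Since $p$ is positive, changing one symbol changes $\pi$ by a bounded factor, so $|\Gamma|\le C|S|$. Thus $\Gamma/(n\tau)$ is bounded in $L^2$, and all its limits in law are symmetric. Hence $\E\Gamma=o(n\tau)$.

On the other hand,
\begin{align*}
\E\Gamma&=H(W_2|X^n)-H(W_2|Z^n)-D_{\rm KL}(P_{Z^nW_2}\|P_{X^nW_2})\\
&\overset{(a)}{\ge}I(Z_S;W_2|S,Z_{S^c})-Cn\tau^2\\
&\overset{(b)}{=}\tau\sum_{j=1}^nI(Z_j;W_2|Q_j)-Cn\tau^2,
\end{align*}
where $Q_j=\bigl(Z^{j-1},\,S\cap(j,n],\,(Z_k)_{k>j,\,k\notin S}\bigr)$. Step (a) uses data processing twice: $X^n$ is generated from $(S,Z_{S^c})$, and the divergence is at most $nD_{\rm KL}(p_\tau\|p)$. Step (b) is the chain rule.

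Let $J$ be an independent uniform index. Take $Q=(J,Q_J)$ and $V=W_2$, which form an auxiliary pair for $(X_J,Y_J)$. We have shown that $I(X_J;V|Q)\le I(Z_J;V|Q)\to0$. By (F4), condition (\ref{eq:near}) holds with $\phi(x,q)=\log p(x)$.

It remains to check that this sequence matches the codes. The symbols $(X_k)_{k\ne j}$ are generated from $Q_j$ by independent randomness. Hence $H(X_j|W_2,Q_j)\le H(X_j|W_2,X^{j-1})$, whose average over $j$ is $h_n$. For the same reason, one can run encoder 1 and the decoder from $(X_j,W_2,Q_j)$, so $d^*(Q,V)\le D+o(1)$. Finally, $(X_j,Q_j)$ is generated from $Z^n$ by independent randomness, so
\[
\sum_jH(Y_j|X_j,W_2,Q_j)\ge H(Y^n|Z^n,W_2)\ge H(Y^n|X^n,W_2)-H(Z^n|X^n).
\]
The last term is $o(n)$ because $\Pr\{Z_j\ne X_j\}\le\tau$. Thus $I(V;Y_J|X_J,Q)\le r_n+o(1)$, and the tuple lies in $\Ru^*$. \hfill$\blacksquare$

\section{Representation of Different Sources by Uniform Messages}\label{sec:cases}

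We evaluate Theorem~\ref{thm:main} in three cases.

\begin{itemize}
\item \emph{Strictly positive sources.} Every $p(\cdot|v,q)$ is positive, so (\ref{eq:adm}) says that $(V,Q)$ is independent of $X$. Absorbing $Q$ into $V$, the region becomes
\[
R_1=R_1'\ge H(X),\qquad R_2=R_2'\ge I(V;Y),
\]
where $X\to Y\to V$, the variable $V$ is independent of $X$, and $(X,V)$ attains distortion $D$. The same constraint on $V$ occurs in Berger and Yeung's study of encoder breakdown \cite{by2}.

If the vectors $p(\cdot|y)$, $y\in\mc Y$, are linearly independent, this constraint forces $p(y|v)=p(y)$. Then no rates give a distortion below $\min_{\hat y}\E\,d(Y,\hat y(X))$. For the doubly symmetric binary source with crossover probability $\gamma\in(0,1/2)$, the least Hamming distortion is therefore $\gamma$ when $\lambda_n=O(\sqrt n)$. It drops to zero under the allowance of Theorem~\ref{thm:sqrt}(a).

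\item \emph{Both sources lossless.} Let $d$ be Hamming distortion and $D=0$. Some rates are achievable with uniform messages if and only if
\begin{equation}\label{eq:qi}
p(x,y)=a(x)b(y)\qquad\text{whenever }p(x,y)>0
\end{equation}
for some positive functions $a$ and $b$. If (\ref{eq:qi}) holds, $V=Y$ is admissible. Conversely, take an admissible pair with $d^*=0$, fix $q$ with $p(q)>0$, and for each $y$ choose $v$ with $p(v|y,q)>0$. If $p(x,y)>0$, then $y$ is the only symbol compatible with $(x,v,q)$. Hence $p(x,y)p(v|y,q)=a(x,q)b(v,q)p(v|q)$, which gives (\ref{eq:qi}). The condition holds, for example, whenever the support of $p$ is a forest.

\item \emph{Erasures.} Let $Y$ be a uniform bit, let $X$ be $Y$ erased with probability $\gamma\in(0,1)$, and use Hamming distortion. If $p(Y=0|v,q)=s$, then $p(\cdot|v,q)=((1-\gamma)s,\gamma,(1-\gamma)(1-s))$. The middle entry forces $b(v,q)$ to be constant in $v$. For each $q$, therefore, $s$ and $1-s$ each take at most one nonzero value. So $V$ either determines $Y$ or is independent of it. For $0<D<\gamma/2$, the least sum-rate with uniform messages is
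\[
H(X)+(\gamma-2D)\log2 .
\]
Without the restriction, a binary symmetric test channel gives the smaller value $H(X)+\gamma\bigl(\log2-H_b(D/\gamma)\bigr)$, where $H_b$ is the binary entropy. Here uniformity costs no sum-rate at $D=0$, but has a positive cost for every $D\in(0,\gamma/2)$.
\end{itemize}

\section{Uniform Messages and Functional Duality}\label{sec:dual}

The duality in \cite{choi} pairs certain Berger-Yeung problems with semi-deterministic broadcast channels that use the same message graph. In the channel problem the messages are uniform by definition. Theorem~\ref{thm:main} decides when the source problem can also have uniform messages.

Consider the lossless case $V=Y$. The dual channel is deterministic. Its input is a pair $(x,y)$ in the support of $p$, and its two outputs are $x$ and $y$. The cost measure prescribed in \cite[Theorem~2]{choi} reduces to $c(x,y)=-c_1\log p(x,y)+c_0$, with $c_1>0$. Taking logarithms in (\ref{eq:qi}) gives the following.

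\begin{cor}
The sources can be represented by uniform messages at zero Hamming distortion if and only if the dual cost has the form $c(x,y)=c'(x)+c''(y)$ on the channel input alphabet. In that case the sum-rate $H(X,Y)$ is achievable with uniform messages.
\end{cor}

\section{Conclusion}\label{sec:concl}

We have found the rate-distortion region of the Berger-Yeung problem when the messages must be uniform on the edges of their graph, under a block error criterion and with private randomness. Uniformity restricts the auxiliary variable to be quasi-independent of the lossless source. This can raise the rates, and it can make a distortion unattainable at all rates.

Two questions remain open. The first is whether Theorem~\ref{thm:sqrt}(b) extends to non-tight tuples when the source distribution has zeros. The second is whether the region changes if only the per-letter error probability of the lossless source is required to vanish.

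\appendix[Proof of Lemma \ref{lem:compact}]

We give the proof for a nearly admissible sequence. For the first assertion, omit the steps that involve $\phi$.

Let the \emph{defect} be the expectation of the minimum of $1$ and the absolute value of the left side of (\ref{eq:near}). It tends to zero. Given $Q=q$, the marginal $p(y)$, the three entries of the profile, and the defect are averages over $v$ of functions of $p(y|v,q)$ and $\phi(\cdot,q)$. By Carath\'eodory's theorem, we can reweight the values of $v$ so that these averages are preserved and at most $|\mc Y|+4$ values remain for each $q$. In the same way, we keep at most five values of $q$.

After relabeling, all pairs have the same finite alphabets. Pass to a subsequence along which $p_n(q)$ and $p_n(v|y,q)$ converge. The limit is an auxiliary pair $(Q,V)$, and by continuity its profile is the limiting profile.

Fix $q$ with $p(q)>0$. For every triple $(x,x',v)$ that has positive limiting probability given $q$, the vanishing of the defect implies
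\[
\phi_n(x,q)-\phi_n(x',q)\to\log\frac{p(x|v,q)}{p(x'|v,q)} .
\]
The vector of left sides lies in the range of a fixed linear map on $\mathbb R^{\mc X}$, and this range is closed. Hence there is a function $\phi(\cdot,q)$ for which all these relations are equalities.

Let $\zeta=p(X|V,Q)e^{-\phi(X,Q)}$. Almost surely, $\zeta$ is unchanged when $X$ is replaced by $X'$, so it is a function of $(Y,V,Q)$. Thus $Q$ and $\tilde V=(V,\zeta)$ form an auxiliary pair. Since $\zeta$ is also a function of $(X,V,Q)$, passing to $\tilde V$ preserves $I(V;Y|X,Q)$ and $d^*$. It does not increase $H(X|V,Q)$. On the support,
\[
p(x|v,\zeta,q)=\frac{p(x|v,q)}{p(\zeta|v,q)}=e^{\phi(x,q)}\cdot\frac{\zeta}{p(\zeta|v,q)},
\]
so $(Q,\tilde V)$ is admissible.

Finally, for each $q$, minimize the distortion over reweightings of the values of $\tilde V$ that preserve $p(y)$ and the first two entries of the profile. This linear program has $|\mc Y|+2$ equality constraints, so it has an optimal solution with at most that many nonzero weights. The corresponding program for $Q$ has three equality constraints. Reweighting does not change the conditional laws in (\ref{eq:adm}), and so it preserves admissibility. \hfill$\blacksquare$

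\begin{thebibliography}{99}
\bibitem{ces} T.~M. Cover, A.~El~Gamal, and M.~Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{pcr} S.~S. Pradhan, S.~Choi, and K.~Ramchandran, ``A graph-based framework for transmission of correlated sources over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{cp} S.~Choi and S.~S. Pradhan, ``A graph-based framework for transmission of correlated sources over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008, arXiv:cs/0608006.
\bibitem{choi} S.~Choi, ``Distributed source coding with one distortion criterion and correlated messages,'' arXiv preprint, Aug. 2009.
\bibitem{by} T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with one distortion criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
\bibitem{han} T.~S. Han, ``Folklore in source coding: Information-spectrum approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
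\bibitem{hayashi} M.~Hayashi, ``Second-order asymptotics in fixed-length source coding and intrinsic randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008, arXiv:cs/0503089.
\bibitem{jkm} H.~N. Jendal, Y.~J.~B. Kuhn, and J.~L. Massey, ``An information-theoretic treatment of homophonic substitution,'' in \emph{Proc. EUROCRYPT}, 1989.
\bibitem{cb} R.~A. Chou and M.~R. Bloch, ``Data compression with nearly uniform output,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{vkb} B.~N. Vellambi, J.~Kliewer, and M.~R. Bloch, ``Lossy compression with near-uniform encoder outputs,'' arXiv:1602.06902, 2016.
\bibitem{goodman} L.~A. Goodman, ``The analysis of cross-classified data: Independence, quasi-independence, and interactions in contingency tables with or without missing entries,'' \emph{J. Amer. Statist. Assoc.}, vol.~63, 1968.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
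\bibitem{el} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol.~167, 2018.
\bibitem{cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol.~28, 1999.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{barron} A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, 1986.
\bibitem{scp} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{by2} T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with encoder breakdown,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
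\end{thebibliography}

\end{document}
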